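# Hypercircle inequality for data corrupted at unknown positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypercircle inequality gives the best estimate of a function from accurate data. Its extensions to partially-corrupted data assume that one knows which data are accurate. We remove this assumption. Each datum may be replaced by an arbitrary number, independently with probability $\rho<1/2$. For every linearly independent data set in every real Hilbert space, a semidefinite program gives a learned function that satisfies the hypercircle inequality, up to a constant, with the distance to the span of all data replaced by the mean square distance to the span of a determinantal random subset. Conversely, the same kind of average bounds the error of every estimator from below, for each data set and each functional. The densities of the two subsets differ by a logarithmic factor. We show that this factor is necessary and find the sharp density threshold for the inequality. In reproducing kernel Hilbert spaces, the learned function attains the standard $L_2$ error bound for accurate random data.

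*2020 Mathematics Subject Classification.* Primary 41A65; Secondary 46E22, 62G35, 90C22.

*Key words and phrases.* Hypercircle inequality, optimal recovery, corrupted data, determinantal sampling.

## 1. Introduction

A data set used for learning a function often contains both accurate values and gross errors, with nothing to mark which is which. We ask how well the function can be estimated from such data, and whether this can be done without searching through the possible sets of errors.

Let $H$ be a real Hilbert space, let $\mathbb N_n=\{1,\dots,n\}$, and let $\mathcal X=\{x_i:i\in\mathbb N_n\}\subset H$ be linearly independent. We write
$$Q(x)=(\langle x,x_i\rangle:i\in\mathbb N_n),\qquad G=QQ^T,\qquad M_S=\operatorname{span}\{x_i:i\in S\},\qquad M=M_{\mathbb N_n}.$$
If the data $d\in\mathbb R^n$ are accurate on $I\subseteq\mathbb N_n$, an unknown vector of the unit ball lies in the *hypercircle*
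$$\mathcal H(d_I)=\{x:\|x\|\le1,\ \langle x,x_i\rangle=d_i\text{ for }i\in I\}.$$
Let $x(d_I)$ be its element of least norm. The hypercircle inequality [6, 14] says that, for $x\in\mathcal H(d_I)$ and $x_0\in H$,
$$|\langle x-x(d_I),x_0\rangle|\le\operatorname{dist}(x_0,M_I)\sqrt{1-\|x(d_I)\|^2},\tag{1.1}$$
and that no estimator does better.

Khompurngson and Micchelli [10] extended (1.1) to errors bounded in a norm. Khompurngson and Novaprateep [11] treated data that are accurate on $I$ and have bounded errors on $J=\mathbb N_n\setminus I$. For this mixed model with Euclidean errors, Foucart and Liao [9] found globally optimal linear methods. In both papers on mixed data the set $J$ is given.

Here $J$ is unknown and the errors on $J$ are unbounded. Throughout, we fix
$$0<\rho<1/2,\qquad 0<\delta\le\rho/7,$$
and $J$ contains each index independently with probability $\rho$. The vector $x$ and the numbers $d_i$, $i\in J$, may be chosen adversarially after $J$ is drawn. In learning theory this is called Massart noise. For $x_0\in H$ and any map $\Phi:\mathbb R^n\to\mathbb R$, put
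$$\operatorname{err}(\Phi,J)=\sup\{|\Phi(d)-\langle x,x_0\rangle|:d\in\mathbb R^n,\ x\in\mathcal H(d_I)\}.$$
The *optimal error* is
$$R(x_0)=\inf\{r:\ \mathbb P(\operatorname{err}(\Phi,J)\le r)\ge1-\delta\text{ for some }\Phi\}.$$

The quantity that replaces the distance in (1.1) is as follows. For $0<\tau<1$ there are unique positive weights $w_i$ such that the random set $S$ with $\mathbb P(S)$ proportional to $\det G_S\prod_{i\in S}w_i$ contains every index with probability $\tau$. Here $G_S$ is the principal submatrix indexed by $S$. We define
$$D_\tau(x_0)=\big(\mathbb E\operatorname{dist}(x_0,M_S)^2\big)^{1/2},\qquad
\tau_-=\frac{(1-2\rho)^2}{8\log(n/\delta)},\qquad \tau_+=\frac{1-2\rho}{1-\rho}.$$
Our main result is the following.

*A semidefinite program, which uses neither $J$ nor $x_0$, defines a map $d\mapsto\hat x(d)\in M$ with this property. With probability at least $1-\delta$, for all $d\in\mathbb R^n$, $x\in\mathcal H(d_I)$ and $x_0\in H$,*
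$$|\langle x-\hat x(d),x_0\rangle|\le\frac{2}{\sqrt{1-2\rho}}\,D_{\tau_-}(x_0)\sqrt{1-\|\hat x(d)\|^2}.\tag{1.2}$$
*Moreover, for every $\mathcal X$ and every $x_0$,*
$$\frac1{\sqrt2}\,D_{\tau_+}(x_0)\le R(x_0)\le\frac{2}{\sqrt{1-2\rho}}\,D_{\tau_-}(x_0).\tag{1.3}$$

No condition is placed on the eigenvalues, the coherence or the conditioning of $G$. The learned function lies in $M$, as in the Representer Theorem.

The closest earlier results concern robust regression. Chen, Koehler, Moitra and Yau [3] study this noise model for arbitrary bounded vectors, including kernel features. When the uncorrupted data are accurate, their general bound on the root mean square error at the data points has order $(\log n/n)^{1/4}$. We take from them the idea of imposing a spectral constraint on the rejected data and relaxing it to a semidefinite program. Diakonikolas, Park and Tzamos [7] use Forster's normalization [8] to recover a vector of $\mathbb R^r$ exactly from $\tilde O(r^3)$ random data in general position. Our weights are a regularized form of that normalization; see also [2, 4]. Our lower bound combines determinantal sampling with the argument by which Li [13] solved the fractional form of Talagrand's discrete convexity problem. We know of no earlier two-sided estimate of $R(x_0)$ by a computable quantity for general data and functionals.

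Section 2 constructs $\hat x$ and proves (1.2) in Theorem 2.5. Section 3 proves (1.3) in Theorem 3.3 and shows that neither density can be improved in order. Section 4 allows additional errors measured with an $l^p$ norm. Section 5 treats reproducing kernel Hilbert spaces, and Section 6 concludes.

## 2. Hypercircle inequality for data corrupted at unknown positions

We write $u\otimes u$ for the operator $h\mapsto\langle h,u\rangle u$ and $\preceq$ for the semidefinite order. For $w\in[0,\infty)^n$, define
$$A_w=\mathrm{Id}+\sum_{i}w_i\,x_i\otimes x_i,\qquad
\|h\|_w^2=\langle A_wh,h\rangle,\qquad
\ell_i(w)=w_i\langle A_w^{-1}x_i,x_i\rangle .$$
We call $\ell_i(w)$ the *leverage* of the $i$th datum. Put
$$U=\operatorname{diag}(\sqrt{w_i})\,Q,\qquad L=UU^T,\qquad N=(\mathrm{Id}+L)^{-1}.$$
Then $A_w=\mathrm{Id}+U^TU$, and
$$N=\mathrm{Id}-UA_w^{-1}U^T,\qquad A_w^{-1}=\mathrm{Id}-U^TNU.\tag{2.1}$$
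In particular, $N_{ii}=1-\ell_i(w)$. We begin by making all leverages equal.

**Lemma 2.1.** *For $0<\tau<1$ there is a unique $w^\tau$ with $\ell_i(w^\tau)=\tau$ for all $i$. If $\ell_i(v)\le\tau\le\ell_i(w)$ for all $i$, then $v_i\le w_i$ for all $i$.*

*Proof.* For $s\in\mathbb R^n$ take $w_i=\exp s_i$, and set
$$F(s)=\log\det(\mathrm{Id}+L)-\tau\sum_is_i
=\log\sum_{S\subseteq\mathbb N_n}\det G_S\,\exp\Big(\sum_{i\in S}s_i\Big)-\tau\sum_is_i,\tag{2.2}$$
where the empty determinant is $1$. This function is convex. Keeping only the term $S=\{i:s_i>0\}$ gives
$$F(s)\ge\min_S\log\det G_S+\min(\tau,1-\tau)\sum_i|s_i|.\tag{2.3}$$
Hence $F$ attains its minimum. Since $\det(\mathrm{Id}+L)=\det(A_w|_M)$, we have $\partial_iF=\ell_i(w)-\tau$. This proves existence.

For the comparison, note that all $w_i$ are positive. Suppose that $\lambda=\max_iv_i/w_i>1$, with the maximum attained at $j$. Then
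$$A_v\preceq\lambda A_w-(\lambda-1)\mathrm{Id}\preceq\lambda'A_w$$
for some $0<\lambda'<\lambda$. Thus $\ell_j(v)\ge(\lambda/\lambda')\ell_j(w)>\tau$, a contradiction. Uniqueness follows from the comparison. $\square$

Thus $w^\tau$ is the largest weight vector whose leverages are at most $\tau$.

Any positive semidefinite $n\times n$ matrix $L$ defines a probability $\mathbb P_L(S)=\det L_S/\det(\mathrm{Id}+L)$ on the subsets of $\mathbb N_n$. Jacobi's identity for complementary minors gives
$$\mathbb P_L(S\cap B=\emptyset)=\frac{\det(\mathrm{Id}+L)_{B^c}}{\det(\mathrm{Id}+L)}=\det\big((\mathrm{Id}+L)^{-1}\big)_B.\tag{2.4}$$
For the matrix $L$ associated with $w$, it follows that $\mathbb P_L(i\in S)=\ell_i(w)$. So $w^\tau$ gives the random set of the introduction. The next identity is known in the theory of determinantal sampling [5]. We include a proof because formula (2.5) will be needed again.

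**Lemma 2.2.** *If $w=w^\tau$, then*
$$D_\tau(x_0)=\langle A_w^{-1}x_0,x_0\rangle^{1/2}=\sup\{\langle h,x_0\rangle:\|h\|_w\le1\}.$$

*Proof.* We may assume $\|x_0\|=1$. Let $g=Ux_0$ and $L^0=L-gg^T$. Then $L^0$ is the Gram matrix of the projections of the vectors $\sqrt{w_i}\,x_i$ onto $x_0^\perp$. Computing the Gram determinant of $x_0$ and $(\sqrt{w_i}\,x_i)_{i\in S}$ in two ways gives
$$\det L^0_S=\det L_S\cdot\operatorname{dist}(x_0,M_S)^2.\tag{2.5}$$
Summing over $S$ and using (2.1), we obtain
$$D_\tau(x_0)^2=\frac{\det(\mathrm{Id}+L^0)}{\det(\mathrm{Id}+L)}=1-g^TNg=\langle A_w^{-1}x_0,x_0\rangle.$$
The second equality of the lemma is the Cauchy–Schwarz inequality with its equality case. $\square$

Given $w$, we call a set $J$ *$a$-light* if
$$\sum_{i\in J}w_i\langle h,x_i\rangle^2\le a\|h\|_w^2\quad\text{for all }h\in H.$$
To show that a random set is light, we recall the following result.

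**Theorem (T1)** [15, Theorem 3.6]. *For independent random symmetric matrices $Y_i$, $a\in\mathbb R$ and $s>0$,*
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge a\Big)\le\exp(-sa)\operatorname{tr}\exp\Big(\sum_i\log\mathbb E\exp(sY_i)\Big).$$

**Lemma 2.3.** *Let $\rho<a<1$ and $\ell_i(w)\le\tau$ for all $i$. Then $J$ is $a$-light with probability at least $1-n\exp(-\kappa(a)/\tau)$, where*
$$\kappa(a)=a\log\frac a\rho+(1-a)\log\frac{1-a}{1-\rho}.$$

*Proof.* The vectors $u_i=\sqrt{w_i}A_w^{-1/2}x_i$ lie in $M$. They satisfy $\|u_i\|^2\le\tau$ and $\sum_iu_i\otimes u_i\preceq\mathrm{Id}$. Let $Y_i=\mathbf 1_{\{i\in J\}}u_i\otimes u_i$, acting on $M$. Lightness means that $\lambda_{\max}(\sum_iY_i)\le a$.

The function $\Lambda(t)=\log(1-\rho+\rho\exp t)$ is convex and vanishes at $0$. Hence, for $u_i\ne0$,
$$\log\mathbb E\exp(sY_i)=\frac{\Lambda(s\|u_i\|^2)}{\|u_i\|^2}\,u_i\otimes u_i\preceq\frac{\Lambda(s\tau)}\tau\,u_i\otimes u_i.$$
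By Theorem (T1) with $s=t/\tau$, the probability of failure is at most $n\exp(-(at-\Lambda(t))/\tau)$. Finally, $\max_{t>0}(at-\Lambda(t))=\kappa(a)$. $\square$

We now construct the estimator. Fix $w$, $d$ and $0\le a<1/2$. The unknowns are a vector $y\in M$, a symmetric operator $X$ on $M$ and a vector $c\in[0,1]^n$, with
$$X\succeq y\otimes y,\qquad\operatorname{tr}X\le1.\tag{2.6}$$
Let $\xi$ be any random vector in $M$ with $\mathbb E\xi=y$ and $\mathbb E\,\xi\otimes\xi=X$. It serves only as notation: the expectation of a quadratic polynomial in $\xi$ is an affine function of $(y,X)$. For $z\in M$, put
$$q_i(z)=\mathbb E\langle\xi-z,x_i\rangle^2-c_i\,(d_i-\langle z,x_i\rangle)^2.$$
We require that, for all $z\in M$,
$$q_i(z)\ge0\quad(i\in\mathbb N_n),\qquad\sum_iw_iq_i(z)\le a\,\mathbb E\|\xi-z\|_w^2.\tag{2.7}$$

A quadratic polynomial on $M$ is nonnegative exactly when its coefficient matrix, of order $n+1$, is positive semidefinite. Thus (2.6) and (2.7) are linear matrix inequalities in $(y,X,c)$. The feasible vectors $y$ form a compact convex set $\mathcal K(d)$. We let $\hat x(d)$ be its element of least norm, and put $\hat x(d)=0$ if the set is empty.

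**Theorem 2.4.** *If $J$ is $a$-light and $x\in\mathcal H(d_I)$, then*
$$\|x-\hat x(d)\|_w^2\le\frac{2}{1-2a}\big(1-\|\hat x(d)\|^2\big).$$

*Proof.* Let $\bar x$ be the orthogonal projection of $x$ onto $M$. We first check that $\bar x\in\mathcal K(d)$. Take $\xi$ constantly equal to $\bar x$, and let $c$ be the indicator of $I$. Then $q_i(z)=0$ for $i\in I$ and $q_i(z)=\langle\bar x-z,x_i\rangle^2$ for $i\in J$. So (2.6) holds, and (2.7) follows from the lightness of $J$.

Now let $(y,X,c)$ be any feasible triple, and put $V=\mathbb E\|\xi-\bar x\|_w^2$. For $i\in I$ we have $d_i=\langle\bar x,x_i\rangle$. Therefore (2.7) at $z=\bar x$ gives
$$\sum_{i\in I}w_i\,\mathbb E\langle\xi-\bar x,x_i\rangle^2=\sum_{i\in I}w_iq_i(\bar x)\le\sum_{i}w_iq_i(\bar x)\le aV.$$
Lightness gives $\sum_{i\in J}w_i\,\mathbb E\langle\xi-\bar x,x_i\rangle^2\le aV$. Adding these estimates, we get
$$(1-2a)V\le\mathbb E\|\xi-\bar x\|^2.$$
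Since $x-\bar x\perp M$, Jensen's inequality shows that $\|x-y\|_w^2\le V+\|x-\bar x\|^2$. Hence
$$(1-2a)\|x-y\|_w^2\le\mathbb E\|\xi\|^2-2\langle y,\bar x\rangle+\|x\|^2\le2-2\langle y,\bar x\rangle.$$
Take $y=\hat x(d)$. It has least norm in a convex set containing $\bar x$, so $\langle y,\bar x\rangle\ge\|y\|^2$. $\square$

**Theorem 2.5.** *Let $w=w^{\tau_-}$ and $a=(1+2\rho)/4$. With probability at least $1-\delta$, for all $d$ and all $x\in\mathcal H(d_I)$,*
$$\|x-\hat x(d)\|_w^2\le\frac4{1-2\rho}\big(1-\|\hat x(d)\|^2\big).\tag{2.8}$$
*On this event, (1.2) holds for every $x_0\in H$.*

*Proof.* Pinsker's inequality gives $\kappa(a)\ge2(a-\rho)^2=(1-2\rho)^2/8$. By Lemma 2.3, $J$ is $a$-light with probability at least $1-\delta$. Theorem 2.4 gives (2.8), and Lemma 2.2 then gives (1.2). $\square$

**Remark 2.6.** Neither optimization problem has to be solved exactly. Weights with leverages in $[\tau_-/2,\tau_-]$ dominate $w^{\tau_-/2}$, and so give (1.2) with $D_{\tau_-/2}$. If each inequality in (2.7) holds up to an additive $\zeta$ for $\|z\|\le1$, the same proof gives
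$$(1-2a)\|x-y\|_w^2\le4+\zeta\Big(1+\sum_iw_i\Big).$$
Both problems are convex, and their variables are bounded by (2.3) and (2.6). For fixed $\rho$ and $\delta$, the ellipsoid method finds such approximate solutions in time polynomial in $n$, $\log(1/\zeta)$ and the bit length of rational $G$ and $d$.

**Remark 2.7.** If the data on some set $I_0$ are known to be accurate, as in [11], one subtracts $x(d_{I_0})$ and applies the theorem to the remaining vectors projected onto $M_{I_0}^\perp$.

## 3. Optimality of the inequality

In this section $\Phi$ is an arbitrary estimator of $\langle x,x_0\rangle$. We start with the basic obstruction.

**Lemma 3.1.** *If $\|h\|\le1$ and $\langle h,x_i\rangle=0$ for all $i\notin J_1\cup J_2$, then*
$$\max\{\operatorname{err}(\Phi,J_1),\operatorname{err}(\Phi,J_2)\}\ge|\langle h,x_0\rangle|.$$

*Proof.* Put $d_i=\langle h,x_i\rangle$ for $i\notin J_1$ and $d_i=-\langle h,x_i\rangle$ for $i\in J_1$. These data are accurate for $h$ outside $J_1$ and for $-h$ outside $J_2$. One of the numbers $\pm\langle h,x_0\rangle$ is at distance at least $|\langle h,x_0\rangle|$ from $\Phi(d)$. $\square$

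We must therefore cover the support of $Q(h)$ by two sets on which $\Phi$ succeeds. The following lemma and its method are due to Li [13]. We give the proof in order to keep track of the factor $\beta$. Put $\theta=\rho/(1-\rho)=1-\tau_+$.

**Lemma 3.2.** *Let $\mathcal D$ be a family of subsets of $\mathbb N_n$ with $\alpha=\mathbb P(J\in\mathcal D)>0$. Let $T$ be a random set with $\mathbb P(B\subseteq T)\le\beta\theta^{|B|}$ for all $B\ne\emptyset$. The probability that $T$ is not contained in a union of two members of $\mathcal D$ is at most $\beta(1-\alpha)/\alpha$.*

*Proof.* Let $\chi_i(J)=(\mathbf 1_{\{i\in J\}}-\rho)/\sqrt{\rho(1-\rho)}$. The products $\prod_{i\in B}\chi_i$ form an orthonormal basis for the law of $J$. Let $f_B$ be the coefficients of $f=\mathbf 1_{\mathcal D}$ in this basis. Then $f_\emptyset=\alpha$ and $\sum_{B\ne\emptyset}f_B^2=\alpha(1-\alpha)$.

Let $J_1,J_2$ be independent copies of $J$. If $i\notin J_1\cup J_2$, then $\chi_i(J_1)\chi_i(J_2)=\theta$. Hence, for a fixed set $T$ that no two members of $\mathcal D$ cover,
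$$0=\mathbb E\Big[f(J_1)f(J_2)\prod_{i\in T}\big(1-\theta^{-1}\chi_i(J_1)\chi_i(J_2)\big)\Big]=\sum_{B\subseteq T}(-\theta)^{-|B|}f_B^2.$$
For such a set it follows that
$$\alpha^2\le\sum_{\emptyset\ne B\subseteq T}\theta^{-|B|}f_B^2 .$$
For the random set $T$, the right-hand side has expectation at most $\beta\alpha(1-\alpha)$. Markov's inequality completes the proof. $\square$

**Theorem 3.3.** *The inequalities (1.3) hold for every $\mathcal X$ and every $x_0\in H$.*

*Proof.* The upper bound follows from Theorem 2.5. For the lower bound, assume $\|x_0\|=1$, take $w=w^{\tau_+}$, and write $D=D_{\tau_+}(x_0)>0$. All diagonal entries of $N$ equal $\theta$.

The average $D^2$ might come from rare sets. For this reason we draw $S$ from $\mathbb P_{L^0}$, where $L^0=L-gg^T$ is the matrix in Lemma 2.2. By (2.5),
$$\mathbb P_{L^0}(S)=\mathbb P_L(S)\operatorname{dist}(x_0,M_S)^2/D^2,$$
and so
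$$\mathbb P_{L^0}\big(\operatorname{dist}(x_0,M_S)^2<D^2/2\big)\le1/2.\tag{3.1}$$

We claim that $T=\mathbb N_n\setminus S$ satisfies the hypothesis of Lemma 3.2 with $\beta=3/\rho$. The Sherman–Morrison formula gives $(\mathrm{Id}+L^0)^{-1}=N+vv^T$ with $v=Ng/D$. Since $(\mathrm{Id}+L^0)^{-1}\preceq\mathrm{Id}$, we have $|v|_2\le1$. If $|B|=k\ge1$, then (2.4) gives
$$\mathbb P_{L^0}(B\subseteq T)=\det(N_B+v_Bv_B^T)=\det N_B+v_B^T\operatorname{adj}(N_B)\,v_B.$$
The eigenvalues of $N_B$ are positive and have sum $k\theta$. By the arithmetic-geometric mean inequality, $\det N_B\le\theta^k$. For $k\ge2$, each eigenvalue of the adjugate is a product of $k-1$ of them, so it is at most
$$\Big(\frac{k\theta}{k-1}\Big)^{k-1}\le3\theta^{k-1}.$$
For $k=1$ the adjugate equals $1$. In all cases,
$$\mathbb P_{L^0}(B\subseteq T)\le(1+3/\theta)\,\theta^k\le(3/\rho)\,\theta^k,$$
as claimed.

Suppose that $\mathcal D=\{J:\operatorname{err}(\Phi,J)\le r\}$ has probability at least $1-\delta$. By Lemma 3.2, the probability that no two members of $\mathcal D$ cover $T$ is at most
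$$\frac3\rho\cdot\frac\delta{1-\delta}\le\frac6{13}<\frac12.$$
Together with (3.1), this gives a set $S$ and $J_1,J_2\in\mathcal D$ such that
$$\mathbb N_n\setminus S\subseteq J_1\cup J_2,\qquad\operatorname{dist}(x_0,M_S)\ge D/\sqrt2.$$
Choose a unit vector $h\perp M_S$ with $\langle h,x_0\rangle=\operatorname{dist}(x_0,M_S)$. Lemma 3.1 gives $r\ge D/\sqrt2$. $\square$

The theorem extends to the recovery of $\Gamma x$, for any bounded linear map $\Gamma$ from $H$ into a normed space. One replaces $D_\tau(x_0)$ by $\sup\{\|\Gamma h\|:\|h\|_{w^\tau}\le1\}$. The estimator $\Gamma\hat x(d)$ gives the upper bound by (2.8). The lower bound follows by composing an estimator of $\Gamma x$ with functionals of norm one.

One might expect (1.3) to hold with a set $S$ whose elements are chosen independently. The next example shows that the upper bound would then be false.

**Example.** Fix an integer $k\ge1/\theta$ and let $n=bk$. Let $H_0$ be the Euclidean space of $b\times k$ matrices whose row sums are all equal. Let $x_0\in H_0$ represent the common row sum, and let $v_i\in H_0$ represent the $i$th entry. In $H=H_0\oplus\mathbb R^n$, put $x_i=v_i+\sigma\psi_i$, where $\sigma>0$ and $(\psi_i)$ is the standard basis of $\mathbb R^n$.

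If $S$ contains a whole row, then $\operatorname{dist}(x_0,M_S)\le\sigma\sqrt k$. An independent sample of density $\tau$ fails to contain a row with probability $(1-\tau^k)^b$. Its mean square distance is therefore at most $k\sigma^2+k(1-\tau^k)^b$. For $\tau\ge\tau_-$ and $\sigma=1/b$, this is $o(1/b)$ as $b\to\infty$.

On the other hand, let $T$ consist of one entry from each row, chosen uniformly and independently. Lemma 3.2 applies with $\beta=1$, so some such $T$ is covered by two members of any family of probability at least $1-\delta$. Lemma 3.1 with $h=b^{-1/2}\mathbf 1_T\in H_0$ gives $R(x_0)^2\ge1/b$.

We now examine the two densities in (1.3). Put
$$\kappa_*=\kappa(1/2)=\frac12\log\frac1{4\rho(1-\rho)}.$$

**Theorem 3.4.** *Let $\rho$, $\delta$ and $\gamma>0$ be fixed, and let $n\to\infty$.*

(i) *If $\gamma<\kappa_*$, the estimator of Section 2, with suitable parameters, satisfies (1.2) with $\gamma/\log n$ in place of $\tau_-$ and a constant depending only on $\rho$ and $\gamma$. The probability tends to $1$, uniformly in $\mathcal X$.*

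(ii) *If $\gamma>\kappa_*$, then for any numbers $C_n$ there are $\mathcal X$ and $x_0$ such that*
$$\sup_\Phi\mathbb P\big(\operatorname{err}(\Phi,J)\le C_nD_{\gamma/\log n}(x_0)\big)\to0.$$

(iii) *If $0<\tau<1-2\rho$ is fixed and $n$ is large, then $R(x_0)/D_\tau(x_0)$ can be arbitrarily small.*

*Proof.* (i) Choose $a\in(\rho,1/2)$ with $\kappa(a)>\gamma$, and take $w=w^{\gamma/\log n}$. The probability of failure in Lemma 2.3 is at most $n^{1-\kappa(a)/\gamma}$. Apply Theorem 2.4 and Lemma 2.2.

(ii) Let $\tau=\gamma/\log n$, $k=\lfloor1/\tau\rfloor+1$ and $b=\lfloor n/k\rfloor$. Choose disjoint blocks $B_1,\dots,B_b\subseteq\mathbb N_n$ of size $k$ and orthonormal vectors $\varphi_1,\dots,\varphi_b,\psi_1,\dots,\psi_n$. Put $x_i=\varphi_j+\sigma\psi_i$ for $i\in B_j$, and $x_i=\psi_i$ for the remaining indices. Let $x_0=\sum_j\varphi_j$.

Set $\eta=\tau-1/k>0$. Let $v_i=\eta/\sigma^2$ on the blocks and $v_i=0$ elsewhere. On each block, the matrix $L$ for these weights has the eigenvalue $\eta$ with multiplicity $k-1$. The leverages in a block are equal, and their sum is the trace of $L(\mathrm{Id}+L)^{-1}$ on that block. Hence $\ell_i(v)\le1/k+\eta=\tau$, and $v\le w^\tau$. If $\|h\|_v\le1$, then $|\langle h,\varphi_j\rangle|\le\sigma(1+\eta^{-1/2})$. By Lemma 2.2,
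$$D_\tau(x_0)\le b\sigma(1+\eta^{-1/2}).$$
Choose $\sigma>0$ so small that $C_nD_\tau(x_0)<1$.

Let $\mathcal D=\{J:\operatorname{err}(\Phi,J)<1\}$. By Lemma 3.1 with $h=\varphi_j$, no two members of $\mathcal D$ cover $B_j$. So the family $\{J\cap B_j:J\in\mathcal D\}$ omits at least one set from each complementary pair of subsets of $B_j$. Since $\rho<1/2$, the larger set of a pair is the less probable one. The omitted sets therefore have total probability at least
$$\pi_k=\mathbb P(|J\cap B_j|>k/2)=\exp\big(-k(\kappa_*+o(1))\big),$$
where the last equality follows from Stirling's formula. The blocks are independent, so $\mathbb P(J\in\mathcal D)\le(1-\pi_k)^b$. This tends to $0$ because $b\pi_k=n^{1-\kappa_*/\gamma+o(1)}\to\infty$.

(iii) Let $r=\lfloor\tau n\rfloor+1$. For large $n$, we have $|J|\le(n-r)/2$ with probability at least $1-\delta$. Choose $x_0,v_1,\dots,v_n\in\mathbb R^r$ so that any $r$ of them are independent. Put $x_i=v_i+\sigma\psi_i\in\mathbb R^r\oplus\mathbb R^n$.

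Since $\mathbb E|S|=\tau n$, we have $\mathbb P(|S|<r)\ge1-\tau n/r>0$. Also, $\operatorname{dist}(x_0,M_S)$ is at least the distance from $x_0$ to the span of $(v_i)_{i\in S}$. Thus $D_\tau(x_0)$ has a positive lower bound independent of $\sigma$.

Estimate $x$ by any $x'$ in the unit ball that fits all but at most $(n-r)/2$ data. If $|J|\le(n-r)/2$, such a vector exists, and $x-x'$ is orthogonal to at least $r$ of the $x_i$. For these indices, $|\langle x-x',v_i\rangle|\le2\sigma$. Hence $R(x_0)=O(\sigma)$ as $\sigma\to0$. $\square$

Thus $\kappa_*/\log n$ is the sharp threshold for the inequality, and the semidefinite program reaches it. The density $\tau_+$ is within a factor $1/(1-\rho)<2$ of the best possible.

## 4. Additional data error measured with $l^p$ norm

We now allow the data outside $J$ to be inaccurate as well. Let $1\le p\le\infty$, and suppose that
$$\|x\|\le1,\qquad d_i=\langle x,x_i\rangle+e_i\quad(i\notin J),\qquad|e|_p\le\varepsilon.\tag{4.1}$$
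Put $\bar p=\infty$ for $p\le2$, $\bar p=p/(p-2)$ for $2<p<\infty$, and $\bar p=1$ for $p=\infty$.

**Theorem 4.1.** *Suppose that $\ell_i(w)\le\tau_-$ for all $i$ and $\varepsilon^2|w|_{\bar p}\le1$. A semidefinite program gives $\tilde x(d)\in M$ such that, with probability at least $1-\delta$, for all $x,d$ satisfying (4.1) and all $x_0\in H$,*
$$|\langle x-\tilde x(d),x_0\rangle|\le\frac{17}{1-2\rho}\langle A_w^{-1}x_0,x_0\rangle^{1/2}.$$

*Proof.* Discard the data with $w_i=0$. Let $a=(1+2\rho)/4$ and $\eta=(1-2a)/16$. With probability at least $1-\delta$, the set $J$ is $a$-light. In $H\oplus\mathbb R^n$, put
$$x_i'=\big(x_i,\sqrt{\eta/w_i}\,\psi_i\big),\qquad x'=\Big(x,\sum_i\sqrt{w_i/\eta}\,e_i\psi_i\Big).$$
Then $d_i=\langle x',x_i'\rangle$ for $i\notin J$. Hölder's inequality gives $\sum_iw_ie_i^2\le1$, so $\|x'\|^2\le17/(1-2a)$.

For $(h,g)\in H\oplus\mathbb R^n$, let
$$Z^2=\|h\|^2+\sum_i\big(\sqrt{w_i}\langle h,x_i\rangle+\sqrt\eta\,g_i\big)^2 .$$
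The weighted norm for the new data satisfies $\|(h,g)\|_w^2=Z^2+|g|_2^2$, and
$$\|h\|_w\le Z+\sqrt\eta\,|g|_2\le\sqrt{1+\eta}\,\|(h,g)\|_w.\tag{4.2}$$
Moreover,
$$\Big(\sum_{i\in J}w_i\langle(h,g),x_i'\rangle^2\Big)^{1/2}\le\sqrt a\,\|h\|_w+\sqrt\eta\,|g|_2\le\sqrt a\,Z+2\sqrt\eta\,|g|_2\le\sqrt{a+4\eta}\,\|(h,g)\|_w.$$
So $J$ is $(a+4\eta)$-light for the new data, and $1-2(a+4\eta)=(1-2a)/2$. After rescaling the unit ball, Theorem 2.4 estimates $x'$ with squared weighted error at most $68/(1-2a)^2$. Let $\tilde x(d)$ be the first component of this estimate. Since $1+\eta\le17/16$, (4.2) gives
$$\|x-\tilde x(d)\|_w\le\frac{17}{2(1-2a)}=\frac{17}{1-2\rho}.$$
The Cauchy–Schwarz inequality completes the proof. $\square$

For $p=2$ there is also a two-sided statement. Consider the vectors $(x_i,\varepsilon\psi_i)$ in $H\oplus\mathbb R^n$. The product of the two unit balls lies between the unit ball of the direct sum and $\sqrt2$ times that ball. Therefore (1.3) holds for the model (4.1), with $D_\tau$ computed for these vectors and an additional factor $\sqrt2$ in the upper bound.

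## 5. Learning a function in a reproducing kernel Hilbert space

Let $H$ be a separable Hilbert space of functions on $\Omega$ with $f(t)=\langle f,K_t\rangle$, where $t\mapsto K_t$ is measurable. Draw $t_1,\dots,t_n$ independently from a probability measure $\mu$, and independently of $J$. We assume that the vectors $x_i=K_{t_i}$ are almost surely linearly independent. Let $\hat f$ be the estimator of Theorem 2.5, with $w=w^{\tau_-}$, and suppose that
$$m:=\frac{n\tau_-}2=\frac{(1-2\rho)^2\,n}{16\log(n/\delta)}\ge2.$$

For a function $\omega\ge0$ with $\int\omega(t)\|K_t\|^2d\mu<\infty$, put
$$A_\omega=\mathrm{Id}+\int\omega(t)\,K_t\otimes K_t\,d\mu(t).$$
We call $\omega$ *admissible* if $\omega(t)\langle A_\omega^{-1}K_t,K_t\rangle\le m$ almost everywhere. We need one more matrix inequality.

**Theorem (T2)** [16, Theorem 7.3.1]. *Let $Z$ be a sum of independent centered symmetric matrices of norm at most $b$. Suppose that $\mathbb EZ^2\preceq W$, and put $v=\|W\|$. For $s\ge\sqrt v+b/3$,*
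$$\mathbb P(\|Z\|\ge s)\le\frac{8\operatorname{tr}W}{v}\exp\Big(-\frac{s^2/2}{v+bs/3}\Big).$$

**Lemma 5.1.** *If $\omega$ is admissible, then $A_w\succeq\frac12A_\omega$ with probability at least $1-\delta$.*

*Proof.* Let $u(t)=\sqrt{\omega(t)}A_\omega^{-1/2}K_t$. Then $\|u(t)\|^2\le m$ and
$$\Sigma:=\int u\otimes u\,d\mu=\mathrm{Id}-A_\omega^{-1}.$$
Put $Z=\frac1n\sum_i(u(t_i)\otimes u(t_i)-\Sigma)$. Its summands have norm at most $m/n$, and $\mathbb EZ^2\preceq(m/n)\Sigma$. Raising the largest eigenvalue of $\Sigma$ to $1$ gives a majorant $W$ with $v=m/n$ and $\operatorname{tr}W\le(m+1)v$.

We apply Theorem (T2) to finite-dimensional compressions and pass to the limit. Since $n/m\ge16\log(n/\delta)\ge16$, we obtain
$$\mathbb P(\|Z\|>1/2)\le8(m+1)\exp\Big(-\frac{3n}{28m}\Big)\le\delta.$$

Let $w_i'=\omega(t_i)/n$. Then $A_\omega^{-1/2}A_{w'}A_\omega^{-1/2}=\mathrm{Id}+Z$. If $\|Z\|\le1/2$, it follows that $A_{w'}\succeq\frac12A_\omega$ and $\ell_i(w')\le2m/n=\tau_-$. Lemma 2.1 gives $w'\le w$, and hence $A_w\succeq A_{w'}\succeq\frac12A_\omega$. $\square$

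**Theorem 5.2.** *Each of the following error bounds holds with probability at least $1-2\delta$, simultaneously for all $\|f\|\le1$ and all data with $d_i=f(t_i)$ for $i\notin J$.*

(i) *For every $\mu$ as above there is a nonrandom function $P$ such that*
$$|f(t)-\hat f(t)|^2\le\frac{8}{1-2\rho}\,P(t)\qquad(t\in\Omega).$$
*For every finite-dimensional subspace $V\subset H$, this function satisfies*
$$\mu\{t:P(t)>2\operatorname{dist}(K_t,V)^2\}\le\frac{2\dim V}m.\tag{5.1}$$

(ii) *Let $\nu$ be a measure with $\int\|K_t\|^2d\nu<\infty$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C=\int K_t\otimes K_t\,d\nu$. Put $k=\lfloor m/2\rfloor$ and $\lambda=\frac1k\sum_{j>k}\lambda_j$, and assume $\lambda>0$. If $d\mu/d\nu$ is proportional to $g(t)=\langle(\lambda\,\mathrm{Id}+C)^{-1}K_t,K_t\rangle$, then*
$$\|f-\hat f\|_{L_2(\nu)}^2\le\frac8{1-2\rho}\cdot\frac1k\sum_{j>k}\lambda_j.$$

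*Proof.* (i) For a positive integer $c$, start from $\omega=0$ and iterate the map
$$\omega\longmapsto\min\Big\{\frac c{\|K_t\|^2},\ \frac m{\langle A_\omega^{-1}K_t,K_t\rangle}\Big\},$$
with value $0$ where $K_t=0$. The map preserves order, so the iterates increase. By dominated convergence, the corresponding operators converge in norm. The limit $\omega_c$ is therefore a fixed point, and in particular it is admissible. It increases with $c$. Define
$$P(t)=\inf_c\langle A_{\omega_c}^{-1}K_t,K_t\rangle.$$
The events $\{A_w\succeq\frac12A_{\omega_c}\}$ decrease with $c$. By Lemma 5.1, their intersection has probability at least $1-\delta$. On it we have $\langle A_w^{-1}K_t,K_t\rangle\le2P(t)$, and Theorem 2.5 gives the error bound.

To prove (5.1), fix $c$. Write $A=A_{\omega_c}$ and $u(t)=\sqrt{\omega_c(t)}A^{-1/2}K_t$. Let $\Pi$ be the orthogonal projection onto $A^{-1/2}V$. Since $\int u\otimes u\,d\mu\preceq\mathrm{Id}$, we have $\int\|\Pi u\|^2d\mu\le\dim V$. Thus $\|\Pi u(t)\|^2\le m/2$ outside a set of measure at most $2\dim V/m$.

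Take $t$ outside this set with $K_t\ne0$. If $\omega_c(t)=c/\|K_t\|^2$, then $P(t)\le m\|K_t\|^2/c$. Otherwise $\|u(t)\|^2=m$, so $\|u(t)\|^2\le2\|u(t)-\Pi u(t)\|^2$. Dividing by $\omega_c(t)$ gives
$$P(t)\le2\operatorname{dist}(A^{-1/2}K_t,A^{-1/2}V)^2\le2\operatorname{dist}(K_t,V)^2.$$
So the set where $P(t)$ exceeds both $2\operatorname{dist}(K_t,V)^2$ and $m\|K_t\|^2/c$ has measure at most $2\dim V/m$. Letting $c\to\infty$ proves (5.1).

(ii) We have
$$g_0:=\int g\,d\nu=\sum_j\frac{\lambda_j}{\lambda+\lambda_j}\le2k\le m.$$
Take $\omega=g_0/(\lambda g)$ where $g>0$, and $\omega=0$ elsewhere. Then $A_\omega=\mathrm{Id}+C/\lambda$ and $\omega(t)\langle A_\omega^{-1}K_t,K_t\rangle\le g_0$, so $\omega$ is admissible. On the event of Lemma 5.1,
$$\|h\|_{L_2(\nu)}^2=\langle Ch,h\rangle\le2\lambda\|h\|_w^2\qquad(h\in H).$$
Apply (2.8) with $h=f-\hat f$. $\square$

By (1.1), $\operatorname{dist}(K_t,V)$ is the optimal worst-case error at $t$ for accurate linear measurements spanning $V$. Part (i) thus says that, outside a set of measure $\eta$, the estimator is within a constant of every method based on $\eta m/2$ accurate linear measurements, however these are chosen. No moment condition on the kernel is needed.

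Part (ii) uses the ridge leverage density, as in [1]. Its bound has the form that Krieg and Ullrich [12] proved for accurate random data, with the same order $k\asymp n/\log n$. For example, let $H$ be the Sobolev space of order $s>r/2$ on the $r$-dimensional torus, and let $\nu$ be Lebesgue measure. Then $g$ is constant and $\lambda_j\asymp j^{-2s/r}$, so
$$\|f-\hat f\|_{L_2}=O\big((\log n/n)^{s/r}\big).$$
This order cannot be improved even for accurate data at uniform random points. With high probability such points miss a ball of radius of order $(\log n/n)^{1/r}$, and a bump function on that ball gives the lower bound.

We end with the finite-dimensional case, where the vectors are dependent and recovery is exact. The following bound has order $r\log r$, compared with $\tilde O(r^3)$ in [7].

**Corollary 5.3.** *Let $x_1,\dots,x_n\in\mathbb R^r$, with any $r$ of them linearly independent, and suppose that*
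$$n\ge\frac{8r\log(r/\delta)}{(1-2\rho)^2}.$$
*With probability at least $1-\delta$, a semidefinite program recovers every $x\in\mathbb R^r$ exactly from any data that are accurate outside $J$.*

*Proof.* Forster's theorem [8] gives an invertible matrix $B$ with
$$\sum_i\frac{Bx_i\otimes Bx_i}{\|Bx_i\|^2}=\frac nr\,\mathrm{Id}.$$
Take $w_i=\|Bx_i\|^{-2}$. Omit the identity from the definition of $A_w$, and omit the trace condition from (2.6). All leverages then equal $r/n$. The proof of Lemma 2.3, in dimension $r$, shows that $J$ is $a$-light for $a=(1+2\rho)/4$ with probability at least $1-\delta$. The proof of Theorem 2.4 shows that $y=x$ is feasible, and that every feasible triple satisfies $(1-2a)\,\mathbb E\|\xi-x\|_w^2\le0$. Hence every feasible $y$ equals $x$. $\square$

## 6. Conclusion

A hypercircle inequality holds when a random minority of the data is corrupted arbitrarily and the positions of the errors are unknown. One learned function, found by convex optimization, serves all functionals. The averages $D_\tau$ bound the optimal error from both sides for each data set, and the logarithmic ratio between the two densities is unavoidable. For particular data, such as those in Theorem 3.4(iii), an exhaustive search can do better than the bound (1.2). We have not determined whether a polynomial-time method can always match such a search.
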